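# Hierarchical neural networks escape the blackout catastrophe at marginal decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Hebbian network on Dyson's hierarchical lattice, whose couplings decay with exponent $2\sigma$. The number of patterns is a fixed multiple $\alpha$ of the signal-to-noise scale, while the size $N$ diverges and $\sigma$ tends to a value $s\in(1/4,1/2]$. We reduce the limiting free energy to a variational problem for a hierarchical spin glass in a random field, and we obtain a dichotomy.

For $s<1/2$ the network has a blackout: above a finite load the overlaps vanish at every noise level. This half uses recent spin-glass estimates of Franz and Pei. For $s=1/2$ there is no such load. The overlap vector stays away from zero exactly when the noise is below its mean-field critical value, for every $\alpha$, although its length becomes small as $\alpha$ grows.

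For every $\alpha$, for noise just below the critical value and $\sigma$ slightly above $1/2$, we prove that this order is the retrieval of a single pattern. In the same region, modules of size $M\ge(\log_2N)^3$ can hold arbitrarily assigned patterns in parallel, in states that survive Glauber dynamics for a time $\exp(cM^{2-2\sigma})$. Thus, if a small positive overlap counts as retrieval, the capacity exceeds its signal-to-noise estimate by an unbounded factor as $\sigma\downarrow1/2$.

## 1 Introduction

Statistical mechanics has taught us that a Hebbian network cannot be overloaded: beyond a critical load all its memories are lost together [4]. This *blackout catastrophe* was found in mean-field networks, where no distance between neurons is defined. Whether it belongs to the learning rule or to the architecture can only be decided outside mean field.

Agliari, Barra, Galluzzi, Guerra, Tantari and Tavani [1, 2] introduced a distance by placing the Hebb rule on Dyson's lattice [9]. From free-energy bounds, signal-to-noise estimates and simulations, they argued that the network retrieves either one pattern globally (serial processing) or different patterns in different modules (parallel processing). They worked at low storage. Their signal-to-noise computation gives a critical number of patterns $P_c(\sigma)$, which is finite for $\sigma>1/2$ and diverges as $\sigma\downarrow1/2$. What happens at and beyond this load was left open.

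We show that, as the decay becomes marginal, no multiple of $P_c(\sigma)$ produces a blackout, and the critical noise does not depend on the load. The reason is a separation of scales. The crosstalk between patterns is generated on the lowest levels of the hierarchy, where it becomes a Gaussian spin glass. The signal is collected on much higher levels. Retrieval is therefore decided by the response of the glass to a weak field. At marginal decay the glass responds like free spins, however strong its couplings are. At slower decay it becomes rigid, and the blackout returns.

The next two subsections recall earlier work and state the results. Section 2 derives the variational problem, Section 3 analyzes the response of the glass, and Section 4 treats the dynamics.

### 1.1 Mean-field processing near saturation

The phase diagram of the fully connected network is due to Amit, Gutfreund and Sompolinsky [4]; see [3] for a rigorous treatment of its free energy. The idea that crosstalk acts as a Gaussian spin glass goes back to work on diluted networks [17, 7], where the glass is itself of mean-field type.

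Spatially organized networks have been studied by self-consistent approximations [15]. Bovier, Gayrard and Picco [6] treated Kac couplings rigorously at vanishing load. Skantzos and Coolen [16] combined a nearest-neighbour chain with infinite-range synapses, for finitely many patterns. Their model is the closest precedent for the separation of scales, which here arises from a single power law.

The hierarchical spin glass was introduced in [12], and its thermodynamic limit was established in [8]. Franz [11] recently proved that it orders at low temperature when the decay is slower than marginal.

### 1.2 The hierarchical network near saturation

Let $N=2^n$ and let $\mathcal D_l$ be the partition of $\{1,\dots,N\}$ into dyadic blocks of size $2^l$. The distance $d_{ij}$ is the first level at which $i$ and $j$ share a block. Neuron $i$ has a state $S_i=\pm1$ and a vector $\xi_i\in\{\pm1\}^p$ of independent uniform pattern entries. The Mattis overlaps of a block $B$ form the vector
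$$m_B=\frac1{|B|}\sum_{i\in B}\xi_iS_i\in\mathbb R^p .$$
We write $m$ for the overlap vector of the whole network. Put
$$\varepsilon=2\sigma-1,\qquad A=\sum_{l=1}^n2^{-\varepsilon l},\qquad a_l=\frac{2^{-\varepsilon l}}A,\qquad J(d,n,\sigma)=\sum_{l=d}^n4^{-\sigma l}.$$
The Hamiltonian of [1], divided by $A$, is
$$H=-\frac1A\sum_{i<j}J(d_{ij},n,\sigma)\,(\xi_i\cdot\xi_j)\,S_iS_j=-\frac12\sum_{l=1}^na_l\sum_{B\in\mathcal D_l}\big(|B|\,|m_B|^2-p\big).\tag{1}$$
The noise is $T=1/\beta>0$, and its mean-field critical value in these units is $1$. We write $Z$ for the partition function, $\langle\cdot\rangle$ for Gibbs averages and $\mathbb E$ for disorder averages.

The signal-to-noise capacity of [1] satisfies $P_c(\sigma)\sim\frac12(2^\varepsilon-1)^{-2}$ as $\sigma\downarrow1/2$, that is, $P_c\sim A^2/2$ in infinite volume. We therefore measure the load by $p/A^2$. A *saturation sequence* with parameters $(s,\alpha)$ is a sequence of triples $(n,\sigma,p)$ such that
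$$n\to\infty,\qquad\sigma\to s\in(1/4,1/2],\qquad p/A^2\to\alpha\in(0,\infty).$$
Along it $A$ and $p$ diverge. The definition covers fixed $\sigma<1/2$, where $p\asymp N^{2-4\sigma}$, and $\sigma=1/2$, where $p\sim\alpha(\log_2N)^2$. It also covers the range of [1], with $N\to\infty$ followed by $\sigma\downarrow1/2$.

The limiting glass is defined as follows. For a vector $h$ of any finite dimension and independent standard Gaussians $g_{ij}$, let
$$\Psi_L(h)=2^{-L}\,\mathbb E\log\sum_{S\in\{\pm1\}^{2^L}}\exp\Big(\beta\sqrt\alpha\sum_{i<j}J(d_{ij},L,s)\,g_{ij}S_iS_j+\sum_i(\xi_i\cdot h)S_i\Big).$$
The derivative of an expected log-partition function in the variance of a Gaussian bond is $\frac12(1-\mathbb E\langle S_iS_j\rangle^2)$. Hence
$$0\le\Psi_{L+1}-\Psi_L\le\frac{v_{L+1}-v_L}4,\qquad v_L=\beta^2\alpha\sum_{d=1}^L2^{d-1}J(d,L,s)^2.\tag{2}$$
Since $s>1/4$, the limit $v_\infty$ is finite, and $\Psi_L$ converges uniformly to a function $\Psi$. Set
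$$G(x)=\Psi(\beta x)-\frac\beta2|x|^2,\qquad G_*=\sup G,\qquad R_\gamma=\{x\in\mathbb R^p:G(x)\ge G_*-\gamma\},$$
where the supremum runs over vectors of all finite dimensions.

**Theorem 1 (free energy and overlaps).** *Along every saturation sequence, at every $T>0$,*
$$N^{-1}\mathbb E\log Z\to G_*,\qquad\mathbb E\big\langle\operatorname{dist}(m,R_\gamma)^2\big\rangle\to0\quad\text{for every }\gamma>0.$$

Say that the network *orders* if $\mathbb E\langle\mathbf 1_{|m|\ge c}\rangle\to1$ for some $c>0$. Say that it is *blank* if $\mathbb E\langle|m|^2\rangle\to0$.

**Theorem 2 (a blackout occurs exactly when $s<1/2$).** *There are absolute constants $C,c>0$ such that the following holds along every saturation sequence.*

*(a) If $T\ge1$, the network is blank.*

*(b) If $s=1/2$ and $T<1$, the network orders for every $\alpha$. Moreover $\limsup\mathbb E\langle|m|^2\rangle\le Ce^{-c\sqrt\alpha}$.*

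*(c) If $s<1/2$ and $\alpha\ge C(1-2s)^{-2}$, the network is blank at every $T$. If $s<1/2$ and $T<1$, it orders for all sufficiently small $\alpha$.*

The blackout in (c) and the upper bound in (b) use two results from the preprint [11], stated in Section 3.3. Nothing else depends on them.

Order alone does not exclude spurious mixtures. To describe true retrieval, label the $2p$ signed patterns by $\nu$, and let $u_\nu$ be the corresponding signed coordinate vectors. Given $m_0>0$, let $V_\nu(\delta)$ be the closed $\delta$-neighbourhood of the segment $\{ru_\nu:m_0\le r\le2\}$. A block $B$ *$\delta$-retrieves* $\nu$ if $m_B\in V_\nu(\delta)$. Its overlap with $\nu$ is then at least $m_0-\delta$, while all other overlaps together have norm at most $\delta$. Glauber dynamics means heat-bath updating of each neuron at rate one.

**Theorem 3 (serial and parallel retrieval at any multiple of $P_c$).** *For every $\alpha>0$ there is $T_\alpha<1$ with the following property. For every $T\in(T_\alpha,1)$ there is $m_0>0$, and then for every $\delta>0$ there is $\sigma_0>1/2$, such that the following holds as $N\to\infty$, for fixed $\sigma\in(1/2,\sigma_0)$ and $p=\lfloor\alpha(2^{2\sigma-1}-1)^{-2}\rfloor$.*

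*(a) With probability tending to one over the patterns and the Gibbs sample, the whole network $\delta$-retrieves some signed pattern.*

*(b) Divide the network into dyadic modules of size $M=M(N)$, where $(\log_2N)^3\le M\le N$. With probability tending to one over the patterns, every assignment of signed patterns to the modules has a nonempty set $\Omega$ of configurations in which each module $\delta$-retrieves its own pattern. Started from the Gibbs measure conditioned on $\Omega$, Glauber dynamics stays in $\Omega$ up to time $\exp(cM^{2-2\sigma})$ with probability at least $1-\exp(-cM^{2-2\sigma})$. Here $c>0$ does not depend on $N$, $M$ or the assignment.*

In this theorem $p/P_c(\sigma)\to2\alpha$ as $\sigma\downarrow1/2$, and $\alpha$ is arbitrary. Taking $M=N$ shows that all $p$ patterns are long-lived memories.

## 2 Insights from statistical mechanics

We first compute the free energy of a mesoscopic block, in the manner of Lebowitz and Penrose [13]. We then carry the information on its overlaps to the top of the hierarchy, one level at a time, as Dyson [9] did for the ferromagnet.

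Fix a saturation sequence. In this section $C,c>0$ depend only on $s,\alpha,\beta$, and on $\gamma$ once it is fixed. All estimates hold far enough along the sequence.

### 2.1 Blocks and their fluctuations

Let $\tau_l=\sum_{j>l}a_j$. Fix $\kappa>0$ with $(1+\kappa)(1-2s)<1/2$, and put $\ell=\lceil(1+\kappa)\log_2p\rceil$. Then
$$\sum_{l\le\ell}2^{-\varepsilon l}\le\ell\,2^{|\varepsilon|\ell}=o(\sqrt p)=o(A),$$
so $\ell<n$ and $\tau_\ell\to1$. With $\varepsilon_+=\max(\varepsilon,0)$, which tends to zero, we have
$$\sum_{j>L}a_j\sqrt{p/2^j}\le C2^{-cL},\qquad\frac1{\tau_l}\le(l+1)2^{\varepsilon_+l}\ \ (l<n),\qquad e_l:=\sqrt{pl/2^l}\le2^{-cl}\ \ (l\ge\ell).\tag{3}$$
These follow respectively from $s>1/4$, from $\tau_l\ge a_{l+1}/(a_1+\dots+a_{l+1})$, and from $p\le2^{l/(1+\kappa)}$.

The standard operator-norm bound for the Gram matrix $(\xi_i\cdot\xi_j)_{i,j\in D}$ [18, Theorem 4.6.1] gives, for any block $D$,
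$$\mathbb E\max_S\big||D|\,|m_D|^2-p\big|\le C\big(\sqrt{p|D|}+|D|\big).\tag{4}$$

For $B\in\mathcal D_\ell$ define
$$U_B=\frac\beta2\sum_{j\le\ell}a_j\sum_{D\in\mathcal D_j,\,D\subset B}\big(|D|\,|m_D|^2-p\big)+\frac{\beta\tau_\ell}2|B|\,|m_B|^2 .$$
For $l\ge\ell$ and $B\in\mathcal D_{l+1}$ with halves $B',B''$, define
$$U_B=U_{B'}+U_{B''}-\frac{\beta\tau_l}2|B|\,|y_B|^2,\qquad y_B=\frac{m_{B'}-m_{B''}}2.\tag{5}$$
By the parallelogram law, for $B\in\mathcal D_l$ the function $U_B$ is, up to a constant, the part of $-\beta H$ coming from the blocks inside $B$, plus $\frac12\beta\tau_l|B||m_B|^2$. For $l=n$ it equals $-\beta H$ plus a constant which is $o(N)$. We write $\langle\cdot\rangle_B$ for the Gibbs average with weight $e^{U_B}$.

For a smooth $f:\mathbb R^p\to\mathbb R$ let $\|f\|=|\nabla f(0)|+\operatorname{Lip}(\nabla f)$.

**Lemma 1.** *Let $B\in\mathcal D_l$ with $l\ge\ell$, and let*
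$$X=\log\sum_S\exp\Big(\sum_{j=1}^l\sum_{D\in\mathcal D_j,\,D\subset B}|D|f_j(m_D)\Big),$$
*where the $f_j$ are deterministic, $\|f_j\|\le\beta a_j$ for $j<\ell$, and $\sum_{j\ge\ell}\|f_j\|\le C$.*

*(i) For any family of at most $e^{Cpl}$ such variables, $\mathbb E\max(X-\mathbb EX)_+\le C|B|e_l$.*

*(ii) $\operatorname{Var}X\le Cp|B|$. This remains true if the exponent also contains $|B|f(m_B)$, where $|f(x)-f(x')|\le C(1+|x|+|x'|)|x-x'|$.*

*(iii) There is a constant $K$ such that $\mathbb P(\max_S|m_B|>K)\le e^{-|B|}$.*

*Proof.* For a function $Y$ of the patterns, let $Y^{i\mu}$ be its value after flipping $\xi_i^\mu$, and put $\mathcal V(Y)=\sum_{i,\mu}(Y-Y^{i\mu})_+^2$. The Efron–Stein inequality and [5, Theorem 2] give
$$\operatorname{Var}Y\le\mathbb E\mathcal V(Y),\qquad\|(Y-\mathbb EY)_+\|_q\le C\sqrt q\,\big\|\sqrt{\mathcal V(Y)}\big\|_q\quad(q\ge2).\tag{6}$$

Let
$$Q_j=\max_S\Big(|B|^{-1}\sum_{D\in\mathcal D_j,\,D\subset B}|D||m_D|^2\Big)^{1/2}.$$
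As a function of the pattern entries, $Q_j$ is convex and $|B|^{-1/2}$-Lipschitz, so $\mathcal V(Q_j)\le4/|B|$. By (4) and (6),
$$\|Q_j\|_q\le C\big(1+\sqrt{p/2^j}+\sqrt{q/|B|}\big).$$
Taking $j=l$ and $q=|B|$ proves (iii).

Flipping $\xi_i^\mu$ changes the exponent by at most
$$\Delta_{i\mu}=2\sum_j\big(|\partial_\mu f_j(m_{D_j(i)})|+\|f_j\|2^{-j}\big),$$
where $D_j(i)\in\mathcal D_j$ contains $i$. Jensen's inequality gives $X-X^{i\mu}\le\langle\Delta_{i\mu}\rangle$. By Minkowski's inequality,
$$\sqrt{\mathcal V(X)}\le2\sqrt{|B|}\sum_j\|f_j\|\big(1+Q_j+\sqrt p\,2^{-j}\big).$$
Now (3) and (6) yield $\operatorname{Var}X\le C|B|$ and $\|(X-\mathbb EX)_+\|_q\le C(\sqrt{q|B|}+q)$. Taking $q=pl$ proves (i).

The extra term in (ii) changes by at most $C(1+Q_l)$ under each of the $p|B|$ flips. This proves (ii). ∎

Averaging the signs of the fields inside the logarithm, and then using the concavity of $t\mapsto\log\cosh\sqrt t$, gives $\Psi(h)-\Psi(0)\le\log\cosh|h|$. Hence
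$$G(x)-G(0)\le\log\cosh(\beta|x|)-\frac\beta2|x|^2.\tag{7}$$
We may therefore enlarge $K\ge1$ so that $R_1$ lies in the ball of radius $K$. Let $\mathcal N_l$ be a $2^{-l/2}$-net of this ball, with at most $e^{Cpl}$ points.

The next lemma says that joining large blocks costs little free energy. We include a term that will be needed in Section 4. For $t\ge0$ and $|w|\le3$, let
$$W_B=U_B-\frac{\beta t}2|B|\,|m_B-w|^2,\qquad F_l(t,w)=2^{-l}\,\mathbb E\log\sum_Se^{W_B}\quad(B\in\mathcal D_l).$$
Write $F_l=F_l(0,0)$.

**Lemma 2.** *Let $\ell\le l\le k\le n$, $t\le\tau_k$ and $B\in\mathcal D_k$. Then $W_B\le\sum_DW_D$, where $D$ runs over the level-$l$ blocks in $B$, and*
$$0\le F_l(t,w)-F_k(t,w)\le Ce_l .$$

*Proof.* By (5), $\sum_DW_D-W_B$ is the sum of $\frac\beta2(\tau_j-t)|D'||y_{D'}|^2$ over the blocks $D'\subset B$ of level $j+1$, for $l\le j<k$. Here $0\le\tau_j-t\le1$, and the terms $|D'||y_{D'}|^2$ add up to $\sum_D|D||m_D-m_B|^2$. Thus, for every $x$,
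$$0\le\sum_DW_D-W_B\le\frac\beta2\sum_D|D|\,|m_D-x|^2 .$$
Put $X_x=\log\sum_S\exp(W_D-\frac\beta2|D||m_D-x|^2)$. The last display gives
$$F_l(t,w)\ge F_k(t,w)\ge2^{-l}\,\mathbb EX_x .$$

On the event $\max_S|m_D|\le K$,
$$\log\sum_Se^{W_D}\le\frac\beta2+\log|\mathcal N_l|+\max_{x\in\mathcal N_l}X_x .$$
All these quantities are deterministically $O(p|D|)$ in absolute value. By Lemma 1(iii), the complementary event contributes $O(1)$ to the expectation. Lemma 1(i) concludes the proof. ∎

### 2.2 The free energy of a mesoscopic block

Fix $\gamma\in(0,1]$; it suffices to prove Theorem 1 for such $\gamma$. The set $R_\gamma$ is nonempty once $p$ is large. For $B\in\mathcal D_l$ define
$$\varphi_\delta(x)=\big(\operatorname{dist}(x,R_\gamma)-\delta\big)_+^2,\qquad\Lambda_l(\lambda,\delta)=2^{-l}\,\mathbb E\log\big\langle e^{\lambda|B|\varphi_\delta(m_B)}\big\rangle_B\ge0 .$$

**Lemma 3.** *We have $F_\ell\to G_*$. With $c_\ell=\gamma/(4K^2)$, we also have $\Lambda_\ell(c_\ell,0)\to0$.*

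*Proof.* Fix $L$ and $B\in\mathcal D_\ell$. By (3) and (4), the levels $L<j\le\ell$ contribute to $U_B/|B|$ a function whose expected supremum norm is at most
$$C\sum_{L<j\le\ell}a_j\big(\sqrt{p/2^j}+1\big)\le C2^{-cL}+o(1).$$
Let $U_B^{L}$ be the contribution of the levels $j\le L$, and put
$$Y_x=\log\sum_S\exp\big(U_B^L+\beta|B|\,x\cdot m_B\big).$$

We claim that $\mathbb EY_x/|B|-\Psi_L(\beta x)\to0$ uniformly in $|x|\le K$. The system splits into independent blocks of $2^L$ spins. Their couplings are asymptotically constant multiples of $p^{-1/2}\sum_\mu\xi_i^\mu\xi_j^\mu$. Following Lindeberg, replace the products $\xi_i^\mu\xi_j^\mu$ by independent Gaussians, one $\mu$ at a time, keeping the fields.

Every derivative of the log-partition function of $2^L$ spins is bounded. Expand it in the coupling increments, with constants that may depend on $L$.

- The first-order error is $O(x_\mu^2/\sqrt p)$, because averaging against $\xi_i^\mu\xi_j^\mu$ produces a mixed second difference in two fields.
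- The second-order error is $O(|x_\mu|/p)$, because the products are orthonormal.
- The remainder is $O(p^{-3/2})$.

The total error is $O(p^{-1/2})$, which proves the claim.

For every $x$ we have $\tau_\ell|m_B|^2/2\ge x\cdot m_B-|x|^2/(2\tau_\ell)$. Passing to the limit along the sequence and then letting $L\to\infty$ gives $\liminf F_\ell\ge G_*$.

Conversely, if $|m_B-x|\le2^{-\ell/2}$ with $x\in\mathcal N_\ell$, then
$$\frac{\beta\tau_\ell}2|m_B|^2+c_\ell\varphi_0(m_B)\le\beta x\cdot m_B-\frac\beta2|x|^2+c_\ell\varphi_0(x)+o(1).$$
Sum over the net and apply Lemma 1 as in the proof of Lemma 2. Letting $L\to\infty$ afterwards, we obtain
$$\limsup\big(F_\ell+\Lambda_\ell(c_\ell,0)\big)\le\limsup\sup_{|x|\le K}\big(G(x)+c_\ell\varphi_0(x)\big)\le G_* .$$
The last inequality holds because $\varphi_0=0$ on $R_\gamma$, while $G<G_*-\gamma$ and $c_\ell\varphi_0\le\gamma$ on the rest of the ball. Both assertions follow. ∎

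### 2.3 From blocks to the whole network

An error $o(1)$ at level $\ell$ does not by itself control the global overlap, because the couplings between large blocks can be much smaller than this error. We remove the accumulated error at every level by slightly enlarging the target set.

Define $c_l$ by $1/c_{l+1}=1/c_l+2/(\beta\tau_l)$. By (3),
$$1/c_l\le Cl^22^{\varepsilon_+l}.\tag{8}$$

**Proposition 4.** *For every $\delta>0$, far enough along the sequence,*
$$\Lambda_l(c_l,\delta)\le Ce_l\qquad\text{for all }\ell\le l\le n .$$

*Proof.* We alternate two steps.

*Joining.* The function $\sqrt{\varphi_\eta}$ is 1-Lipschitz for every $\eta\ge0$. For $B\in\mathcal D_{l+1}$, the Cauchy–Schwarz inequality therefore gives
$$c_{l+1}\varphi_\eta(m_B)\le\frac{c_l}2\big(\varphi_\eta(m_{B'})+\varphi_\eta(m_{B''})\big)+\frac{\beta\tau_l}2|y_B|^2 .$$
By (5) and Lemma 2,
$$\Lambda_{l+1}(c_{l+1},\eta)\le\Lambda_l(c_l,\eta)+F_l-F_{l+1}\le\Lambda_l(c_l,\eta)+Ce_l.\tag{9}$$

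*Absorbing.* For $B\in\mathcal D_l$ let $Y=\log\langle e^{c_l|B|\varphi_\eta(m_B)}\rangle_B$, and let $\rho=\sqrt{\Lambda_l(c_l,\eta)/c_l}$. Since $\varphi_{\eta+\rho}\le(\varphi_\eta-\rho^2)_+$,
$$\log\big\langle e^{c_l|B|\varphi_{\eta+\rho}(m_B)}\big\rangle_B\le\log\big(1+e^{Y-\mathbb EY}\big)\le\log2+|Y-\mathbb EY| .$$
Lemma 1(ii) gives
$$\Lambda_l(c_l,\eta+\rho)\le Ce_l.\tag{10}$$
The constant does not depend on the value of $\Lambda_l(c_l,\eta)$.

By Lemma 3, the first absorbing step, at level $\ell$ with $\eta=0$, increases $\eta$ by $o(1)$. Afterwards, (9) followed by (10) at level $l+1$ increases $\eta$ by at most $\sqrt{Ce_l/c_{l+1}}$. By (3) and (8), these increments have a sum tending to zero. So $\eta$ never exceeds $\delta$, and $\Lambda_l$ is decreasing in its second argument. ∎

*Proof of Theorem 1.* Lemmas 2 and 3 give $F_n\to G_*$. Proposition 4 and Jensen's inequality give
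$$\mathbb E\langle\varphi_\delta(m)\rangle\le Ce_n/c_n\to0.\tag{11}$$
Since $\delta$ is arbitrary, the theorem follows. ∎

## 3 Insights from the response of the glass

If $\beta\le1$, then (7) shows that $R_\gamma$ shrinks to the origin as $\gamma\to0$, uniformly in $p$. This proves Theorem 2(a).

Suppose instead that $g_0:=G_*-G(0)>0$. Then (7) gives
$$m_0:=\sqrt{g_0}/\beta\le|x|\le2\qquad\text{for all }x\in R_\gamma,\quad\gamma\le g_0/2.\tag{12}$$
By Theorem 1 the network orders. We must decide when $g_0$ is positive.

### 3.1 The marginal glass in a weak field

The next argument is of a classical one-dimensional kind: the energy across each of a family of nested cuts has bounded variance (compare [10]).

**Lemma 5.** *For every $b,\theta>0$ there are $r_0>0$ and $L_0$ with the following property. Consider $2^L$ spins, $L\ge L_0$, with independent centered Gaussian bonds of standard deviation at most $2b\,2^{-d_{ij}}$. Add fields $\eta_i$, independent of the bonds, with $\mathbb E\eta_i^2\le r_0^2$. Then $\mathbb E\langle S_i\rangle^2\le\theta$ for every $i$.*

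*Proof.* Let $X$ be the part of the exponent coming from a fixed set of bonds, of total variance $v$. Write $S_e$ for the spin product on the bond $e$. Differentiating in the couplings of $e$ and $f$ gives
$$\partial_e\partial_f\langle S_eS_f\rangle=1-\langle S_eS_f\rangle^2-\langle S_e\rangle^2-\langle S_f\rangle^2+2\langle S_eS_f\rangle\langle S_e\rangle\langle S_f\rangle\le1 .$$
Two Gaussian integrations by parts then yield
$$\mathbb E\langle X^2\rangle\le v+v^2.\tag{13}$$

Let $B_k\in\mathcal D_k$ contain $i$. For $k'\ge k$, the bonds joining $B_k$ to the complement of $B_{k'}$ have total variance at most $2b^22^{k-k'}$.

Fix integers $k,\Delta\ge1$ and let $L\ge k\Delta$. The nested blocks $B_\Delta,B_{2\Delta},\dots,B_{k\Delta}$ divide the sites into regions numbered $0,\dots,k$ from the inside. Let $X_{jj'}(S)$ be the bond exponent between regions $j$ and $j'$. Put
$$X_j=X_{j-1,j},\qquad\mathcal E=\sum_{j'\ge j+2}|X_{jj'}|+\sum_{x\in B_{k\Delta}}|\eta_x| .$$
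By (13),
$$\mathbb E\langle|X_j|\rangle\le C_b,\qquad\mathbb E\langle\mathcal E\rangle\le C_bk^22^{-\Delta/2}+2^{k\Delta}r_0 .$$

Condition the Gibbs measure on the orbit of $S$ under the flips of these $k$ blocks. Parametrize the orbit by $\omega\in\{\pm1\}^k$. The spin at $i$ becomes $S_i\prod_j\omega_j$. The exponent becomes a constant, plus $\sum_j\omega_jX_j$, plus a function bounded by $\mathcal E$.

Removing this last function changes the mean of the spin by at most $\mathcal E$, as one sees by linear interpolation. Since $\tanh x\le1-e^{-2x}$ for $x\ge0$,
$$\big|\langle S_i\mid\text{orbit}\rangle\big|\le\prod_j\tanh|X_j|+\mathcal E\le\exp\Big(-k\,e^{-\frac2k\sum_j|X_j|}\Big)+\mathcal E .$$
By Markov's inequality, the first term has expectation at most $\theta/2$ when $k$ is large in terms of $b$ and $\theta$. Next choose $\Delta$ large, and finally $r_0$ small. This gives $\mathbb E|\langle S_i\rangle|\le\theta$. ∎

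### 3.2 Curie's law, and pure versus spurious states

Let $u$ denote a coordinate unit vector.

**Lemma 6.** *Let $s=1/2$, $\beta\sqrt\alpha\le b$ and $0<\theta\le1/16$. There is $r_1=r_1(b,\theta)>0$ such that, whenever $r=|h|\le r_1$,*
$$\Psi(ru)-\Psi(0)\ge(1-\theta)\log\cosh r,\tag{14}$$
$$\Psi(h)\le\Psi(ru)-\frac1{10}\Big(r^4-\sum_\mu h_\mu^4\Big).\tag{15}$$

*Proof.* We work with $\Psi_L$ for large $L$ and change the fields one site at a time. Let $\zeta$ be the magnetization of the current site when its own field is removed. Since $J(d,L,\frac12)\le2\cdot2^{-d}$, Lemma 5 gives $\mathbb E\zeta^2\le\theta$ at every stage.

Inserting an independent symmetric field $\eta$ raises the expected log-partition function by $\mathbb Ef_\zeta(\eta^2)$, where
$$f_\zeta(t)=\frac12\log\big(1+(1-\zeta^2)\sinh^2\sqrt t\big).$$
Concavity of the logarithm gives $f_\zeta(r^2)\ge(1-\zeta^2)\log\cosh r$. This proves (14).

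Next,
$$f_\zeta''(0)=-\frac16+\frac23\zeta^2-\frac12\zeta^4,$$
so $\mathbb Ef_\zeta''(0)\le-1/8$. The third derivative is bounded uniformly in $t\ge0$ and $|\zeta|\le1$. For $t\le1$ this follows by compactness. For $t\ge1$ it follows because the first three derivatives of $y\mapsto\log(\cosh y\pm\zeta\sinh y)$ are bounded.

Take $\eta=\xi_i\cdot h$. Then $\eta^2$ has mean $r^2$ and variance $v=2(r^4-\sum_\mu h_\mu^4)$. Hypercontractivity for polynomials of degree two [14, Chapter 9] gives
$$\mathbb E|\eta^2-r^2|^3\le8v^{3/2}\le12r^2v .$$
Taylor's formula at $r^2$ now yields, for small $r$,
$$\mathbb Ef_\zeta(\eta^2)-\mathbb Ef_\zeta(r^2)\le\Big(-\frac1{16}+Cr^2\Big)v\le-\frac v{20}.$$
Summing over the sites and letting $L\to\infty$ proves (15). ∎

*Order in Theorem 2(b).* Given $\beta>1$ and any $\alpha$, choose $\theta\le1/16$ with $(1-\theta)\beta>1$. By (14),
$$G(ru)-G(0)\ge(1-\theta)\log\cosh(\beta r)-\frac\beta2r^2>0$$
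for small $r>0$. Hence $g_0>0$. ∎

*Order in Theorem 2(c).* By (2), $\Psi(ru)\ge\log(2\cosh r)$ and $\Psi(0)\le\log2+v_\infty/4$. Since $v_\infty$ is proportional to $\alpha$, we get $g_0>0$ for $\beta>1$ and small $\alpha$. ∎

From now on $m_0$ is the constant in (12), and $V(\delta)=\bigcup_\nu V_\nu(\delta)$.

**Corollary 7.** *Let $s=1/2$. For every $\alpha$ there is $T_\alpha<1$ such that, for $T\in(T_\alpha,1)$ and $\delta>0$, some $\gamma>0$ independent of $p$ satisfies $R_\gamma\subset V(\delta/2)$.*

*Proof.* Take $b=2\sqrt\alpha$ and $\theta=1/16$. By (7), the set $\{G\ge G(0)\}$ shrinks to the origin as $\beta\downarrow1$. So, for $\beta$ close to $1$ and $\gamma\le g_0/2$, inequality (15) applies to $h=\beta x$ for every $x\in R_\gamma$. Since $G(|x|u)\le G_*$, it gives
$$|x|^2\Big(|x|^2-\max_\mu x_\mu^2\Big)\le|x|^4-\sum_\mu x_\mu^4\le10\gamma .$$
Together with (12), this proves the claim for small $\gamma$. ∎

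### 3.3 Rigidity and the blackout

We use two results from [11]. For a random exponent $\mathcal H$ on $2^L$ spins, let $\mathcal P(\mathcal H)=2^{-L}\mathbb E\log\sum_Se^{\mathcal H}$. Let
$$\mathcal X_l=2^{-l/2}\sum_{i<j:\ d_{ij}\le l}g^{(l)}_{ij}S_iS_j,$$
with new independent standard Gaussians.

* **Concavity** (due to Pei; see [11, Lemma 6]). For independent centered Gaussian bonds, $\mathcal P$ is jointly concave in their variances.
* **Comparison** (Franz [11, Lemma 4]). Let $\mathcal H$ have independent centered Gaussian bonds, with a law invariant under the automorphisms of the dyadic tree. Then, for $\lambda>0$ and $l\le L$,
$$0\le\mathcal P(\mathcal H+\sqrt\lambda\,\mathcal X_L)-\mathcal P(\mathcal H+\sqrt\lambda\,\mathcal X_l)\le4096\sqrt{\lambda2^{-l}} .$$

**Lemma 8.** *There is an absolute constant $C_1$ such that, for all $l\ge0$ and all $x$,*
$$G(x)-G(0)\le-\frac\beta2|x|^2\Big(1-\frac{C_1}{\sqrt\alpha}\sum_{j=1}^l2^{-(1-2s)j}\Big)+2\beta|x|2^{-l/2}+2^{-l}.$$

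*Proof.* Consider the zero-field glass defining $\Psi_L(0)$, with $L\ge l$. For $B\in\mathcal D_j$ put
$$q_j=|B|^{-2}\sum_{i,i'\in B}\mathbb E\langle S_iS_{i'}\rangle^2 .$$

We first repeat the argument of [11, Section 2.1]. The exponent has the law of $\mathcal H+\sqrt\lambda\,\mathcal X_j$, with $\lambda=\beta^2\alpha2^{(1-4s)j}$ and $\mathcal H$ as in the comparison. Transfer this variance linearly from $\mathcal X_j$ to $\mathcal X_{j-1}$. The initial derivative of $\mathcal P$ is $-\lambda(q_{j-1}-q_j)/4$. Concavity and comparison give
$$\frac\lambda4(q_{j-1}-q_j)\le4096\sqrt{\lambda2^{1-j}} .$$
Since $q_0=1$,
$$1-q_l\le\frac{2^{15}}{\beta\sqrt\alpha}\sum_{j=1}^l2^{-(1-2s)j}.\tag{16}$$

We now turn this into a bound on the response. Add Gaussian fields $\sqrt v\,z_i$, and choose one site $i_B$ in each $B\in\mathcal D_l$. On configurations with $S_{i_B}=\omega_B$ for all $B$, the field term equals
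$$\sqrt v\sum_B\omega_B\sum_{i\in B}z_iS_iS_{i_B}.$$
Let $Z_\omega$ be the unrestricted partition function with this term in place of the field. The partition function in the field is at most $\sum_\omega Z_\omega$.

For fixed $\omega$, the new term consists of independent Gaussian bonds and a centered constant. By concavity and tree invariance,
$$2^{-L}\,\mathbb E\log Z_\omega\le\Psi_L(0)+\frac v2(1-q_l).$$
Given the original bonds, the $2^{2^{L-l}}$ variables $\log Z_\omega$ have a common mean. Each is $\sqrt{v2^L}$-Lipschitz in $z$. By Gaussian concentration, the value of $\mathcal P$ in the field is at most
$$\Psi_L(0)+\frac v2(1-q_l)+\sqrt{2v\,2^{-l}\log2}+2^{-l}\log2.\tag{17}$$

Finally, a symmetric sign is the conditional mean of $\sqrt{\pi/2}\,z$ given the sign of $z$. By Jensen's inequality, $\Psi_L(\beta x)$ is at most (17) with $v=\pi\beta^2|x|^2/2$. Insert (16) and let $L\to\infty$. ∎

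*End of the proof of Theorem 2.* Let $s<1/2$. The sum in Lemma 8 is at most $1/((1-2s)\log2)$. If $\alpha\ge C(1-2s)^{-2}$, letting $l\to\infty$ gives $G(x)-G(0)\le-\beta|x|^2/4$. By Theorem 1 the network is blank.

Let $s=1/2$ and $\beta>1$, and take $l=\lfloor\sqrt\alpha/(2C_1)\rfloor$. Lemma 8 gives $|x|\le C(2^{-l/2}+\sqrt\gamma)$ on $R_\gamma$, with $C$ absolute. Theorem 1 gives the upper bound in (b). ∎

## 4 Insights from Glauber dynamics

We prove Theorem 3. Fix $\alpha$ and $T\in(T_\alpha,1)$. It suffices to obtain accuracy $4\delta$ for every $\delta\le m_0^2/100$. Choose $\gamma\le1$ as in Corollary 7.

There is $\sigma_0\in(1/2,5/8)$ such that, for each $\sigma\in(1/2,\sigma_0)$ and all large $n$, the estimates of Section 2 hold, with $\delta/2$ in Proposition 4. Indeed, counterexamples with $\sigma\downarrow1/2$ and $n$ growing fast enough would form a saturation sequence. In particular,
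$$\mathbb E\log\big\langle e^{c_l|D|\operatorname{dist}(m_D,V(\delta))^2}\big\rangle_D\le C|D|e_l\qquad(D\in\mathcal D_l,\ \ell\le l\le n).\tag{18}$$

Fix such a $\sigma$, so that $0<\varepsilon<1/4$. From now on constants may also depend on $\sigma,p,\delta$. Taking $l=n$ in (18) and arguing as in (11) proves Theorem 3(a).

For part (b), write $M=2^r$. Fix an integer $j_0\ge1$ with $4\sqrt p\,2^{-\varepsilon j_0}\le\delta$, and put $k=r-j_0$. We show that each block of level $k$ is held in place by the rest of its module.

### 4.1 A block in the field of its neighbours

Let $B\in\mathcal D_k$. For $j>k$, let $B_j\in\mathcal D_j$ contain $B$, and let $w_j$ be the overlap vector of $B_j\setminus B$. Up to terms not involving the spins in $B$,
$$|B_j|\,|m_{B_j}|^2=|B|\big(|m_B|^2-(1-2^{k-j})|m_B-w_j|^2\big).$$
Hence the conditional Gibbs law in $B$ has weight $e^{W_B}$, with
$$t=\sum_{j>k}a_j(1-2^{k-j}),\qquad w=\frac1t\sum_{j>k}a_j(1-2^{k-j})\,w_j.\tag{19}$$
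Here $\tau_k/2\le t\le\tau_k$ and $t\asymp|B|^{-\varepsilon}$. For this $t$ and any $w$, write $\langle\cdot\rangle_{B,w}$ for the average with weight $e^{W_B}$.

**Lemma 9.** *With probability tending to one, for all $B\in\mathcal D_k$, all $\nu$ and all $w\in V_\nu(5\delta)$,*
$$\big\langle\mathbf 1_{m_B\notin V_\nu(3\delta)}\big\rangle_{B,w}\le\exp\big(-c|B|^{1-\varepsilon}\big).$$

*Proof.* Put
$$g(x)=\operatorname{dist}(x,V_\nu(2\delta)),\qquad\psi(x)=-\frac{\beta t}2|x-w|^2,\qquad\lambda=\frac{\beta tm_0^2}{10}.$$
Let $l=\lceil k/2\rceil$. By (8) and $\varepsilon<1/4$, we have $e_l\ll t\ll c_l$ as $n\to\infty$.

*Step 1: a block $D$ of level $l$.* For each $\nu'$ choose a signed permutation $\pi_{\nu'}$ of the coordinates taking $u_{\nu'}$ to $u_\nu$, with $\pi_\nu$ the identity. If $x\in V_{\nu'}(2\delta)$ and $\nu'\ne\nu$, then
$$w\cdot(\pi_{\nu'}x-x)\ge m_0^2-33\delta\ge m_0^2/2,\qquad g(x)\le5 .$$
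Therefore $\lambda g(x)+\psi(x)\le\psi(\pi_{\nu'}x)$. The same holds trivially for $\nu'=\nu$.

If $x\notin V(2\delta)$, then $c_l\operatorname{dist}(x,V(\delta))^2\ge c_l\delta^2\gg t$. On the other hand, $\lambda g$ and $\psi$ are $O(t)$ on all possible overlaps. Combining the cases,
$$\big\langle e^{\lambda|D|g(m_D)}\big\rangle_{D,w}\le\sum_{\nu'}\frac{\langle e^{|D|\psi(\pi_{\nu'}m_D)}\rangle_D}{\langle e^{|D|\psi(m_D)}\rangle_D}+\big\langle e^{c_l|D|\operatorname{dist}(m_D,V(\delta))^2}\big\rangle_D .$$

Applying $\pi_{\nu'}$ to every $\xi_i$ preserves both $U_D$ and the law of the patterns. So the logarithm of each ratio has mean zero. By Lemma 1(ii), its variance is at most $C|D|$. The logarithm of the last term is nonnegative, and (18) bounds its mean. It follows that
$$\mathbb E\log\big\langle e^{\lambda|D|g(m_D)}\big\rangle_{D,w}\le C|D|e_l .$$

*Step 2: the block $B$.* Since $g$ is convex, $|B|g(m_B)\le\sum_D|D|g(m_D)$. Let $Y=\log\langle e^{\lambda|B|g(m_B)}\rangle_{B,w}$. Lemma 2 and Step 1 give
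$$\mathbb EY\le|B|\big(Ce_l+F_l(t,w)-F_k(t,w)\big)\le C|B|e_l .$$

*Step 3: uniformity.* Changing one vector $\xi_i$ changes $Y$ by at most $C$. The bounded-differences inequality gives
$$\mathbb P\big(Y>\mathbb EY+|B|^{3/4}\big)\le e^{-c\sqrt{|B|}} .$$
Moreover $Y$ is $C|B|$-Lipschitz in $w$. Take a union bound over $B$, over $\nu$, and over a $|B|^{-1}$-net of values of $w$. The total probability tends to zero because $|B|\ge cn^3$.

On the remaining event, $Y=o(\lambda|B|)$ uniformly. Since $g\ge\delta$ outside $V_\nu(3\delta)$, Markov's inequality gives the bound $e^{-\lambda\delta|B|/2}$. ∎

### 4.2 Lifetimes of serial and parallel retrieval

*Proof of Theorem 3(b).* Work on the event of Lemma 9 and fix an assignment. For $B\in\mathcal D_k$, let $\nu(B)$ be the signed pattern assigned to its module. Define
$$\Omega=\{S:\ m_B\in V_{\nu(B)}(4\delta)\text{ for all }B\in\mathcal D_k\}.$$
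This is a product over blocks, and each factor is nonempty by Lemma 9. By convexity, every module $4\delta$-retrieves its pattern on $\Omega$.

Let $S\in\Omega$ and $B\in\mathcal D_k$. In (19), the vectors $w_j$ with $j\le r$ lie in $V_{\nu(B)}(4\delta)$. Those with $j>r$ have total weight at most $2\tau_r/\tau_k\le2\cdot2^{-\varepsilon j_0}$. All of them have norm at most $\sqrt p$. By the choice of $j_0$, it follows that $w\in V_{\nu(B)}(5\delta)$.

A single flip moves $m_B$ by $2\sqrt p/|B|<\delta$. So the dynamics can leave $\Omega$ only from the set $\partial\Omega\subset\Omega$ on which some $m_B$ lies outside $V_{\nu(B)}(3\delta)$. Conditioning on the spins outside each block and using Lemma 9,
$$\langle\mathbf 1_{\partial\Omega}\mid\Omega\rangle\le2N\exp(-cM^{1-\varepsilon}).$$

Until it exits, the dynamics agrees with the dynamics that rejects all moves out of $\Omega$. The latter preserves the conditioned Gibbs measure. The probability of an exit before time $t_*$ is at most the expected number of updates attempted from $\partial\Omega$, hence at most
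$$2N^2\,t_*\exp(-cM^{1-\varepsilon}).$$
Since $1-\varepsilon=2-2\sigma$ and $M^{1-\varepsilon}\gg\log N$, the claim follows after decreasing $c$. ∎

## 5 Conclusions and outlooks

The blackout catastrophe is not forced by the Hebb rule. Near saturation, the hierarchical network loses its memories when the glass generated by the crosstalk is too rigid to respond to the signal. For $1/4<s<1/2$ this happens at a finite load. At $s=1/2$ it never happens, and a growing load weakens the overlaps without destroying them. The signal-to-noise capacity of [1], which tests the stability of the exact patterns, then sets the scale on which accuracy is lost, but it is not a threshold for retrieval.

The results also qualify the budget principle proposed in [1]. In the region covered by Theorem 3, one architecture at one load supports both a single task and of order $N/(\log N)^3$ simultaneous tasks. Adding tasks shortens the lifetime that we can guarantee, but requires no reduction of the load.

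Several questions remain open.

- We exclude spurious mixtures only for $T_\alpha<T<1$. At lower noise we prove order without identifying the maximizers of $G$.
- Theorem 3 concerns the persistence of retrieval states. It does not describe their basins of attraction.
- We show that the ratio of the capacity to $P_c(\sigma)$ diverges as $\sigma\downarrow1/2$, but we do not determine its rate of growth.
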